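# DioFeat: Sharp Rates for Graph Feature Quantization via Codebook Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can be trained from coarsely quantized features because aggregation averages out rounding errors. BiFeat exploits this with a logarithmic scalar codebook or a vector codebook, and its analysis takes the errors to be independent. We ask how much cancellation these formats allow when the codewords are chosen jointly. The answer depends on the arithmetic of the codebook. For every codebook, we determine the optimal worst-case error after $L$ rounds of mean aggregation on graphs of bounded degree ratio, up to a polylogarithmic change in $L$. A uniform codebook gives $L^{-1/2+o(1)}$ for any fixed number of bits. Almost every $k$-bit logarithmic codebook gives $L^{-2^{k-2}+o(1)}$, so each added bit squares the error. Almost every codebook of $M$ vectors in $\mathbb R^w$ gives $L^{-(M-1)/(2w)+o(1)}$. The upper bounds follow from a rounding theorem for arbitrary incoherent subspaces, which also improves the known error exponents for bandlimited graph signals. These are existence results, and we do not give an efficient encoder.

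## 1 Introduction

GNNs compute a node's representation by repeatedly aggregating the features around it. On large graphs, those features account for most of the memory and data transfer in training. BiFeat [1] reduces both by storing each feature as an index into a codebook shared by all nodes.

However, the known explanation of its accuracy makes little use of the codebook. If rounding errors are independent and unbiased, only their variance matters. The codebooks $\{\pm1,\pm3\}$ and $\{\pm1,\pm\sqrt8\}$ then behave almost identically. But features are quantized once, with the graph already known, so the errors need not be independent.

We therefore study the best joint choice of codewords. Under that choice, the first codebook above has worst-case error about $L^{-1/2}$ after $L$ aggregations, and the second about $L^{-1}$. The reason is that averages of rationally independent levels fill an interval more finely than averages of equally spaced levels. This is classical for a single average. A GNN forms many overlapping weighted averages from the same codewords, and our task is to obtain the gain for all of them at once.

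Our contributions are as follows.

- We define a Diophantine quantity $\rho$ of a codebook and show that it governs the optimal aggregation error, independently of the graph size (Theorem 3).
- We construct a rounding, DioFeat, that achieves accuracy $\rho$ on any incoherent subspace (Theorem 4).
- We compute the resulting exponents for uniform, logarithmic and vector codebooks (Corollary 5).

## 2 Background and Motivation

### 2.1 Aggregation of Quantized Features

Let $\mathcal G$ be a simple undirected graph on $n$ nodes, and let $d_i$ be the degree of node $i$ plus one. Mean aggregation with self-loops is the matrix $P$ with $P_{ij}=1/d_i$ if $j=i$ or $j$ is adjacent to $i$, and $P_{ij}=0$ otherwise.

A *codebook* is a set $\mathcal A\subset\mathbb R^w$ of $M$ points. Features form a matrix $X$ with rows $x_i$ in a set $\Omega\subset\mathbb R^w$. Longer feature vectors are split into blocks of width $w$. A quantization is a matrix $Q$ with rows $q_i\in\mathcal A$. We study

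$$
\mathrm{Err}_L(\mathcal G)=\sup_{X\in\Omega^n}\ \min_{Q\in\mathcal A^n}\ \frac1{\sqrt n}\,\|P^L(Q-X)\|_F .
$$

### 2.2 Motivation

Two observations suggest that the codebook matters.

- Independent unbiased rounding has worst-case error of order $L^{-1/4}$ on a long cycle, for every codebook. This is because $P^{2L}_{ii}\asymp L^{-1/2}$ there.
- An average of $n_0$ elements of $\{\pm1,\pm3\}$ takes $\Theta(n_0)$ values. An average of $n_0$ elements of $\{\pm1,\pm\sqrt8\}$ takes $\Theta(n_0^2)$ values.

The second observation uses $n_0$ nodes with identical aggregation weights, and a general graph has no such nodes. We show that every graph of bounded degree ratio still does almost as well as if its nodes came in interchangeable groups of size $\sqrt L$.

### 2.3 Related Work

The closest results concern bandlimited graph signals, where error is measured after a rank-$r$ spectral projection $\Pi$. Krahmer et al. [3] use iterative noise shaping. Maly and Veselovska [4], building on Maly and Saab [5], improve on their bounds. With a uniform $k$-bit alphabet, the proof of [4, Theorem 3.1] gives root-mean-square error $O(2^{-k}\sqrt{r/n})$. Rounding their at most $r$ leftover entries at random gives $O(2^{-k}\tau)$, where $\tau=\max_i\Pi_{ii}$. For an incoherent band, $\tau\asymp r/n$. We obtain $O((\tau\log^2(1/\tau))^{2^{k-1}})$ with a $k$-bit logarithmic alphabet. Their method is efficient and needs no margin between the data and the extreme levels, whereas ours is existential and needs such a margin.

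Higher-order accuracy is known for Sigma-Delta modulation on the line [6, 7], which uses the ordering of the samples. It is also known for certain frames with a modified reconstruction operator [8]. Our lower bound shows that uniform alphabets admit no such gain over all regular graphs. Approximation by a single integer combination of irrationals is classical [9], and rational independence has been used for interference alignment [10].

Our proof borrows several ideas:

- Rounding by a walk that preserves a Gaussian law is due to Liu, Sah and Sawhney [11].
- Letting each of many bases remove a fixed fraction of a deficiency is modeled on the additive basis theorem of Alon, Linial and Meshulam [12].
- Lemma 9 is a smoothing estimate in the style of Micciancio and Regev [13].
- We partition frames by iterating the theorem of Marcus, Spielman and Srivastava [14], as in [15].
- Lemma 11 is a standard spectral estimate of the kind proved in [16].

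The new step is Lemma 10, which steers a Gaussian-preserving walk so that it forgets its starting point faster than diffusion would.

## 3 Codebook-Aware Feature Quantization

Orient each of the $E=\binom M2$ pairs of codewords as $e=(a,a')$. Let $D$ be the $w\times E$ matrix with columns $D_e=a'-a$. For $h\ge2$, define

$$
N(h)=\min\Big\{|\omega|:\ \omega\in\mathbb R^w,\ \|D^\top\omega-z\|_\infty\le\tfrac1h\text{ for some }z\in\mathbb Z^E\setminus\{0\}\Big\},\qquad \rho(h)=\frac1{h\,N(h)} .
$$

The function $\rho$ is decreasing. To interpret it, take a minimizing $\omega$ and project onto $\omega/|\omega|$. Then

$$
\text{every projected average of $n_0$ codewords is within $\rho(h)$ of a fixed translate of }\tfrac1{n_0N(h)}\mathbb Z. \tag{1}
$$

With $h=4n_0$, these averages miss the midpoints of that grid by at least $\rho(4n_0)$.

Let $m$ be the rank of the additive group generated by the $D_e$, which we call the rank of the codebook. If $\mathcal A$ affinely spans $\mathbb R^w$, then Appendix A.1 shows that

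$$
c\,h^{-m/w}\le\rho(h)\le C/h . \tag{2}
$$

Throughout, $c$ and $C$ are positive constants that depend only on $\mathcal A$ and $\Omega$ and may change from line to line.

### 3.1 Scalar Codebooks

The $k$-bit scalar quantizer of [1] has $w=1$ and levels

$$
\pm a_0\beta^j\quad(0\le j<2^{k-1}),\qquad \beta=2^{(e_{\max}-e_{\min})/2^{k-1}},
$$

where $[e_{\min},e_{\max}]$ is the clipping range of $\log_2|x|$. This spacing was chosen to fit features concentrated near zero. It also has an arithmetic effect: for generic $\beta$ the rank is $2^{k-1}$, while every uniform codebook has rank one.

### 3.2 Vector Codebooks

The vector quantizer of [1] has width $w$, length $M$ and compression ratio $32w/\log_2M$. A generic codebook has rank $M-1$. At a fixed compression ratio, $m/w$ therefore grows exponentially with the width.

### 3.3 Integration with Training

DioFeat changes only which indices are stored, so decoding remains a table lookup. Suppose that a model reads its input through $P^LX$, as in simplified graph convolution [2]. Suppose also that each node's loss is $\Lambda$-Lipschitz in its aggregated feature, uniformly over the weights. The best $Q$ then changes the mean loss over all nodes by at most $\Lambda\,\mathrm{Err}_L(\mathcal G)$, for all weights simultaneously. We make no claim for models with nonlinearities before or between these $L$ aggregations.

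## 4 Theoretical Analysis

**Assumption 1 (Headroom).** The set $\Omega$ is compact, has nonempty interior, and lies in the interior of $\operatorname{conv}\mathcal A$.

**Assumption 2 (Degree ratio).** The graph is connected, $n\ge\sqrt L$, and $\max_id_i\le\kappa\min_id_i$.

Assumption 1 is in force throughout. For bounded features it can be arranged by dilating an affinely spanning codebook about its centroid, which changes $\rho$ by a constant factor.

**Theorem 3.** *Let $L\ge2$.*

*(a) Suppose that $\mathcal G$ satisfies Assumption 2 and that $h=c\sqrt L/(\kappa^2\log^{5/2}L)$ is at least $2$. Then*

$$\mathrm{Err}_L(\mathcal G)\le C\rho(h).$$

*For each $X$, one $Q$ meets this bound at every depth $\ell\ge L$. If $\log L$ is replaced by $\log n$ in the definition of $h$, the bound holds at every individual node.*

*(b) There are arbitrarily large connected regular graphs with $\mathrm{Err}_L(\mathcal G)\ge\rho(C\sqrt L)$.*

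Part (a) follows from a statement that involves no graph.

**Theorem 4.** *Let $h\ge C$ and $R\ge C\sqrt{\log h}$. Let $\Pi$ be an orthogonal projection of $\mathbb R^n$ with $\tau=\max_i\Pi_{ii}\le c/(hR^4)$. For every $X\in\Omega^n$ there are $Q\in\mathcal A^n$ and $F\in\mathbb R^{n\times w}$ such that every row of $F$ has norm at most $\sqrt w\,\rho(h)$ and*

$$\|\Pi(Q-X+F)\|_F\le e^{-R^2/10}\sqrt n .$$

*Remark.* For small $\tau$, take $R^2=C\log(1/\tau)$ and use (2). This gives

$$n^{-1/2}\|\Pi(Q-X)\|_F\le C\rho\big(c/(\tau\log^2(1/\tau))\big).$$

By (1), averaging over disjoint blocks of size $1/\tau$ forces error at least $\rho(4/\tau)$. Disjoint blocks are thus the worst case among all subspaces, up to a logarithmic change in $\tau$.

**Corollary 5.** *Fix $\kappa\ge1$. The supremum of $\mathrm{Err}_L$ over graphs satisfying Assumption 2 is at least $cL^{-m/(2w)}$. It equals $L^{-m/(2w)+o(1)}$ in each of the following cases.*

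1. *The codebook is scalar and lies in an arithmetic progression. Here $m=1$.*
2. *The codebook is logarithmic, and $\beta$ is algebraic of degree $m\le2^{k-1}$.*
3. *The codebook is logarithmic, and $\beta$ lies outside a null set. Here $m=2^{k-1}$.*
4. *The codebook lies outside a null set of $(\mathbb R^w)^M$, with $M>w$. Here $m=M-1$.*

*In cases 1 and 2, the upper and lower bounds differ by a factor $O(\log^{5m/2}L)$.*

All proofs are in Appendix A.

## 5 Evaluation

We evaluate the proved rates on specific formats. We report no experiments.

### 5.1 Error Exponents

Table 1 lists the exponent $a$ for which the optimal worst-case error is $L^{-a+o(1)}$.

| Codebook | Compression ratio | Exponent |
|---|---|---|
| Uniform, $k$ bits | $32/k$ | $1/2$ |
| Logarithmic, 2 bits, generic | 16 | $1$ |
| Logarithmic, 4 bits, generic | 8 | $4$ |
| Vector, $w=2$, $M=4$, generic | 32 | $3/4$ |
| Vector, $w=8$, $M=256$, generic | 32 | $255/16$ |
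| Vector, $w=16$, $M=2048$, generic | 46.5 | $2047/32$ |

*Table 1: Asymptotic exponents. The constants in our upper bound grow rapidly with $M$.*

The clipping range affects the exponent. If $e_{\max}-e_{\min}$ is an odd integer, then $\beta$ has degree $2^{k-1}$ and the exponent is $2^{k-2}$. If it is a multiple of $2^{k-1}$, then $\beta$ is an integer and the exponent is $1/2$.

Moving each codeword by at most $\eta$ changes $\mathrm{Err}_L$ by at most $\eta$. The rates therefore persist for floating-point codebooks until the error reaches machine precision.

### 5.2 Graphs with Super Nodes

The experiments of [1] indicate that very high-degree nodes limit compression. Some restriction on degrees is indeed necessary in Theorem 3(a).

Take a star, let $\mathcal A$ be the vertices of a tetrahedron, and put every feature at the centroid. The hub has stationary mass $n/(3n-2)>1/3$. The stationary average of any $Q$ therefore has a barycentric coordinate above $1/3$, whereas the target coordinate is $1/4$. Every row of $P^L$ is within $O(2^{-L})$ of the stationary law in total variation. Hence $\mathrm{Err}_L\ge c$ for all large $L$, however large the star is.

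## 6 Conclusion

When codewords are chosen jointly, the rate at which aggregation removes quantization error is set by the arithmetic of the codebook. Generic logarithmic and vector codebooks reach exponents that no uniform codebook can. Our encoder uses high-dimensional conditional laws and optimal transport, and we do not know how to run it in polynomial time. Removing the logarithms and finding the sharp dependence on $\kappa$ also remain open.

## References

[1] Y. Ma, P. Gong, J. Yi, Z. Yao, C. Li, Y. He, F. Yan. BiFeat: Supercharge GNN training via graph feature quantization. arXiv:2207.14696, 2022.

[2] F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu, K. Weinberger. Simplifying graph convolutional networks. *ICML*, 2019.

[3] F. Krahmer, H. Lyu, R. Saab, J. Qian, A. Veselovska, R. Wang. Low-bit quantization of bandlimited graph signals via iterative methods. arXiv:2601.18782, 2026.

[4] J. Maly, A. Veselovska. Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping. arXiv:2602.08669, 2026.

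[5] J. Maly, R. Saab. A simple approach for quantizing neural networks. *Appl. Comput. Harmon. Anal.* 66, 2023.

[6] I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.* 158, 2003.

[7] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

[8] E. Chou, C. S. Güntürk. Distributed noise-shaping quantization: I. arXiv:1405.4628, 2014.

[9] J. W. S. Cassels. *An Introduction to Diophantine Approximation.* Cambridge University Press, 1957.

[10] A. Motahari, S. Oveis-Gharan, M. Maddah-Ali, A. Khandani. Real interference alignment. *IEEE Trans. Inform. Theory* 60, 2014.

[11] Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.

[12] N. Alon, N. Linial, R. Meshulam. Additive bases of vector spaces over prime fields. *J. Combin. Theory Ser. A* 57, 1991.

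[13] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 2007.

[14] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.* 182, 2015.

[15] S. Nitzan, A. Olevskii, A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.* 144, 2016.

[16] R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. arXiv:1211.0589, 2012.

[17] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[18] R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[20] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[21] V. Sprindžuk. *Mahler's Problem in Metric Number Theory.* AMS, 1969.

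## A Proofs of the Main Results

We track the projected rounding error as the displacement of a walk whose state is always exactly Gaussian. Section A.2 builds the moves of this walk. Section A.3 shows that they can be chosen to erase information about the starting point. The total displacement then has a known symmetric law, so two halves of the nodes can be coupled to cancel (Section A.4). Section A.5 treats graphs, and Section A.6 treats specific codebooks.

### A.1 Definitions and Tools

*Proof of (2).* Any $\omega$ admissible for $N(h)$ has $|\langle\omega,D_e\rangle|\ge1/2$ for some $e$. Hence $N(h)\ge c$, which is the upper bound.

For the lower bound, write $D=D_0U$, where the $m$ columns of $D_0$ are a basis of the group and $U$ is an integer matrix of rank $m$. The symmetric convex body

$$\{D_0^\top\omega+y:\ |\omega|\le Ch^{m/w-1},\ y\perp\operatorname{im}D_0^\top,\ |y|\le c/h\}\subset\mathbb R^m$$

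has volume above $2^m$ when $C$ is large in terms of $c$. By Minkowski's theorem it contains some $z\in\mathbb Z^m\setminus\{0\}$. Then $U^\top z\ne0$, and $\|D^\top\omega-U^\top z\|_\infty\le1/h$ if $c$ is small. So $N(h)\le Ch^{m/w-1}$. ∎

By Assumption 1, each $x\in\Omega$ is a convex combination $\sum_ap_aa$ with all $p_a\ge c$. For $e=(a,a')$, put

$$
\theta_e=\frac{p_{a'}}{p_a+p_{a'}},\qquad b_e=a+\theta_eD_e,\qquad \lambda_e=\frac{p_a+p_{a'}}{M-1}.
$$

Then $x=\sum_e\lambda_eb_e$ and $\sum_e\lambda_e=1$. Fix a constant $p>0$ such that $\theta_e\in[p,1-p]$ and $\lambda_e\ge p$ for all $x$ and $e$.

| Notation | Role |
|---|---|
| $s=hR$ | Gaussian width along each codeword difference |
| $\varepsilon=R/N(h)$ | Width of an auxiliary continuous component |
| $t=p/(8sR)$ | Size of a steering move |
| $\varphi,\ \Phi,\ \varphi_s$ | Standard normal density, its distribution function, and the $\mathcal N(0,s^2)$ density |

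*Table 2: Notation for Sections A.2–A.4.*

Let $\gamma$ be a centered Gaussian law with covariance $\sigma^2I$. Write $\mathrm{KL}(\xi)$ for the relative entropy of the law of $\xi$ with respect to $\gamma$, and assume it is finite. We use four published facts.

- **(F1)** If $g\sim\gamma$ is independent of $\xi$ and $0\le\alpha\le1$, then $\mathrm{KL}(\sqrt{1-\alpha}\,\xi+\sqrt\alpha\,g)\le(1-\alpha)\mathrm{KL}(\xi)$ [17, Chapter 5].
- **(F2)** If $g\sim\gamma$ is coupled with $\xi$ to minimize $\mathbb E|\xi-g|^2$ and $0\le t\le1$, then $\mathrm{KL}((1-t)\xi+tg)\le(1-t)\mathrm{KL}(\xi)$ [18].
- **(F3)** In that coupling, $\mathbb E|\xi-g|^2\le2\sigma^2\mathrm{KL}(\xi)$ [19].
- **(F4)** If $\sum_iv_iv_i^\top=I$ and $|v_i|^2\le\delta$ for all $i$, the indices split into two sets, each with $\|\sum v_iv_i^\top\|\le(1/\sqrt2+\sqrt\delta)^2$ [14, Corollary 1.5].

The mutual information $I(T;\xi)$ is at most the mean relative entropy of the law of $\xi$ given $T$ with respect to any fixed law. Equality holds for the marginal law of $\xi$. Optimal couplings can be chosen measurably in a parameter [20, Corollary 5.22], so we may apply them conditionally.

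### A.2 Moves That Preserve a Gaussian Law

If $Y\sim\mathcal N(0,s^2)$, its residue $u=Y\bmod1$ has density $\Theta(u)=\sum_{j\in\mathbb Z}\varphi_s(u-j)$. Poisson summation gives $|\Theta-1|\le e^{-s^2}$ and $|\Theta'|\le e^{-s^2}$. Given $u$ and $\theta$, a maximal coupling therefore produces $u'\sim\Theta$ with

$$\Pr[u'\ne u-\theta]\le e^{-s^2}. \tag{3}$$

We call $u'$ the *$\theta$-shift* of $u$. Define

$$
S(y)=\sum_{j\ge0}\varphi_s(y-j),\qquad \zeta(y)=\Phi^{-1}\big(S(y)/\Theta(y)\big).
$$

Let $\mathsf Y(u,\xi)$ be the unique $y\equiv u\pmod1$ with $\zeta(y-1)<\xi\le\zeta(y)$. This is the conditional quantile representation of $Y$. So if $u\sim\Theta$ and $\xi\sim\mathcal N(0,1)$ are independent, then $\mathsf Y(u,\xi)\sim\mathcal N(0,s^2)$.

**Lemma 6.** *Let $\theta\in[p,1-p]$, and let $y=\mathsf Y(u,\xi)$ satisfy $|y|\le Rs$.*

*(a) If $|\xi'-\xi|\le p/(2s)$, then $\mathsf Y(u-\theta,\xi')-y\in\{-\theta,1-\theta\}$.*

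*(b) If $(u,\xi)$ has the law above and $\xi'=\xi$, each outcome has probability at least $p/8$ given $y$.*

*Proof.* We first show that $1/(2s)\le\zeta'\le2/s$ on $[-2Rs,2Rs]$. Since $\zeta(y)=-\zeta(-y-1)$, it suffices to consider $-3Rs\le y\le0$.

Monotonicity of $\varphi_s$ gives $0\le S(y)-\Phi(y/s)\le\varphi_s(y)$. Together with $\Phi(y/s)\le2\varphi(y/s)$, this gives

$$|S(y)/\Theta(y)-\Phi(y/s)|\le2\varphi(y/s)/s .$$

Within distance $3/s$ of $y/s$, the density $\varphi$ changes by a factor $1+O(R/s)=1+O(1/h)$. For large $h$ it follows that $|\zeta(y)-y/s|\le3/s$ and $\varphi(\zeta(y))=(1+O(1/h))\varphi(y/s)$.

Comparing a sum with an integral,

$$|S'(y)-\varphi_s(y)|\le\int_{-\infty}^y|\varphi_s''|=O(R/s)\,\varphi_s(y).$$

Thus $\zeta'=(S/\Theta)'/\varphi(\zeta)=(1+O(1/h))/s$, as claimed.

For (a), the lower bound on $\zeta'$ gives $\zeta(y-1-\theta)<\xi'\le\zeta(y+1-\theta)$, which is the assertion.

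For (b), given $y$, the variable $\xi$ is a standard normal restricted to $(\zeta(y-1),\zeta(y)]$. This interval has length at most $2/s$, and $\varphi$ varies on it by a factor of at most $2$. The point $\zeta(y-\theta)$ separates the two outcomes and leaves length at least $p/(2s)$ on each side. ∎

**Lemma 7.** *For each $x\in\Omega$ there are a centered Gaussian vector $W\in\mathbb R^w$ with covariance at most $Cs^2I$ and a Markov kernel $W\mapsto(W',e)$ such that:*

- *$W'$ has the same law as $W$;*
- *every pair $e$ has probability at least $c$ given $W$;*
- *$\Pr[W'-W\ne b_e-x]\le Ce^{-R^2/2}$.*

*Proof.* Number the pairs $1,\dots,E$. Let $\bar b_j$ be the mean of $b_j,\dots,b_E$ with weights proportional to $\lambda_j,\dots,\lambda_E$. Then $\bar b_1=x$ and $\bar b_E=b_E$. For $j<E$ we have $\bar b_j=\bar b_{j+1}+\vartheta_j(b_j-\bar b_{j+1})$ with $\vartheta_j\in[p,1-p]$. Put

$$W=\sum_{j<E}Y_j\,(b_j-\bar b_{j+1}),$$

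where the $Y_j=\mathsf Y(u_j,\xi_j)$ are independent $\mathcal N(0,s^2)$ variables.

For $j=1,2,\dots,E-1$ in turn, replace $u_j$ by its $\vartheta_j$-shift. If $|Y_j|\le Rs$, stop with $e=j$ when $\xi_j>\zeta(Y_j-\vartheta_j)$. If $|Y_j|>Rs$, decide whether to stop by a fair coin. If no step stops, set $e=E$. Define $W'$ from the updated variables.

Given all earlier steps, the updated $Y_j$ has law $\mathcal N(0,s^2)$ whether or not step $j$ is executed. Hence $W'$ has the law of $W$. By Lemma 6(b), each $e$ has probability at least $(p/8)^{E-1}$ given the $Y_j$, and hence given $W$.

Except with probability $Ce^{-R^2/2}$, all shifts are exact and all $|Y_j|\le Rs$. In that case, continuing at step $j$ adds $\bar b_{j+1}-\bar b_j$ to $W$, and stopping adds $b_j-\bar b_j$. The sum telescopes to $b_e-x$. The required kernel is the law of $(W',e)$ given $W$. ∎

**Lemma 8.** *Let $\xi$ be a standard Gaussian vector with $I(T;\xi)<\infty$. There is a standard Gaussian vector $\xi'$, coupled with $(T,\xi)$, such that*

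$$I(T;\xi')\le(1-t)\,I(T;\xi),\qquad \Pr\big[|\xi'_j-\xi_j|>4tR\big]\le4e^{-R^2/2}\ \text{ for every }j.$$

*Proof.* Conditionally on $T$, couple $\xi$ optimally with a standard Gaussian $g$. Put $\xi''=(1-t)\xi+tg$. By (F2), $I(T;\xi'')\le(1-t)I(T;\xi)$. Both $\xi_j$ and $g_j$ are unconditionally standard normal, so $\Pr[|\xi_j''-\xi_j|>2tR]\le2e^{-R^2/2}$.

Now draw $\xi'$ from the conditional law of $\xi$ given $\xi''$, without looking at $T$. Then $(\xi',\xi'')$ has the same law as $(\xi,\xi'')$. So $\xi'$ is standard Gaussian, and the tail bound follows from the triangle inequality. Data processing gives $I(T;\xi')\le I(T;\xi'')$. ∎

### A.3 Information Lost in One Round

The arithmetic of the codebook enters through the next lemma.

**Lemma 9.** *Let $Y\sim\mathcal N(0,s^2I_E)$ and $\eta\sim\mathcal N(0,I_w)$ be independent, and put $Z=DY+\varepsilon\eta$. Then $I(Z;\,Y\bmod\mathbb Z^E)\le e^{-R^2}$.*

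*Proof.* Given $Z$, the vector $Y$ is Gaussian with a fixed covariance $\Sigma$. Linear regression gives

$$z^\top\Sigma z=\min_\omega\big\{s^2|z-D^\top\omega|^2+\varepsilon^2|\omega|^2\big\}.$$

Let $z\in\mathbb Z^E\setminus\{0\}$. If $|\omega|<N(h)$, the first term is at least $s^2/h^2=R^2$. Otherwise the second term is at least $R^2$. Thus $\mathbb Z^E$ is $R$-separated in the norm defined by $\Sigma$. By volume comparison, at most $(2j+3)^E$ of its points have norm below $(j+1)R$.

By Poisson summation, the density of $Y\bmod\mathbb Z^E$ given $Z$ is therefore at most

$$1+\sum_{j\ge1}(2j+3)^Ee^{-2\pi^2j^2R^2}\le1+e^{-R^2}.$$

Its relative entropy with respect to the uniform law is then at most $e^{-R^2}$. ∎

In the next lemma, $\gamma$ is the law of an $r\times w$ matrix with independent $\mathcal N(0,\sigma^2)$ entries. Here $\sigma^2=C_0s^2/K$, and $C_0$ is a large constant.

**Lemma 10.** *Let $v_i\in\mathbb R^r$ and $x_i\in\Omega$ for $i\in\mathcal S$, where $\frac1{2K}I\preceq\sum_{i\in\mathcal S}v_iv_i^\top\preceq\frac2KI$. Let $H\sim\gamma$ and $I(T;H)<\infty$. There are $H'\sim\gamma$ and random $q_i\in\mathcal A$ and $f_i,g_i\in\mathbb R^w$ such that*

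$$H'-H=\sum_{i\in\mathcal S}v_i(q_i-x_i+f_i+g_i)^\top,\qquad |f_i|\le\sqrt w\,\rho(h),\qquad \mathbb E|g_i|^2\le Cs^2e^{-R^2/4},$$

$$I(T;H')\le(1-ct)\,I(T;H)+|\mathcal S|e^{-R^2}.$$

*Proof.* **Step 1: Decompose the state.** For each $i\in\mathcal S$, take the following variables, all independent:

- $W_i$ as in Lemma 7 for $x_i$;
- $u_{ie}\sim\Theta$ and $\xi_{ie}\sim\mathcal N(0,1)$ for each pair $e$;
- $\eta_i\sim\mathcal N(0,I_w)$.

Put $Y_{ie}=\mathsf Y(u_{ie},\xi_{ie})$ and $Z_i=DY_i+\varepsilon\eta_i$. Since $D$ has rank $w$ and $\varepsilon\le Cs$, the covariance of $Z_i$ lies between $cs^2I$ and $Cs^2I$. For large $C_0$, there is therefore an independent centered Gaussian matrix $G$ such that

$$G+\sum_{i\in\mathcal S}v_i(W_i+Z_i)^\top\sim\gamma. \tag{4}$$

Moreover, $\sum_iv_iZ_i^\top$ has covariance at least $\alpha\sigma^2I$ for a constant $\alpha\in(0,1)$.

Sample all these variables from their conditional law given that the matrix in (4) equals $H$, without looking at $T$. Write $B=(G,(W_i))$ and $u=(u_{ie})$. Let $\xi$ collect all the $\xi_{ie}$ and all entries of the $\eta_i$. Then $I(T;B,u,\xi)=I(T;H)$.

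**Step 2: Locate the information.** Split off from $\sum_iv_iZ_i^\top$ an independent Gaussian summand $G_1$ with covariance $\alpha\sigma^2I$, again without looking at $T$. Then $T\to H\to H-G_1\to B$ is a Markov chain. Given $H$, the matrix $(H-G_1)/\sqrt{1-\alpha}$ is Gaussian with mean $\sqrt{1-\alpha}\,H$ and covariance $\alpha\sigma^2I$. So (F1) gives

$$I(T;B)\le(1-\alpha)I(T;H).$$

Next, $B$ is independent of $(Z,u)$, and $H$ is a function of $(B,Z)$. By Lemma 9,

$$I(T;u\mid B)\le I(T,B,Z;u)=I(Z;u)\le|\mathcal S|e^{-R^2}.$$

The chain rule now gives

$$I(T;\xi\mid B,u)\ge\alpha I(T;H)-|\mathcal S|e^{-R^2}. \tag{5}$$

**Step 3: Move.** Using fresh randomness, apply Lemma 7 to each $W_i$ to obtain $(W_i',e_i)$. Obtain $u'$ from $u$ by replacing each $u_{ie_i}$ with its $\theta_{e_i}$-shift, where $\theta_{e_i}$ is computed from $x_i$. Put $O=(B,u,W',e,u')$. The vector $\xi$ is standard Gaussian and independent of $O$.

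Let $J$ index the coordinates $\xi_{ie_i}$ together with all entries of the $\eta_i$. This set is a function of $O$. Conditionally on $(O,\xi_{J^c})$, apply Lemma 8 to $(T,\xi_J)$. Leave $\xi_{J^c}$ unchanged, and call the result $\xi'$.

Define $Y'$, $Z'$ and $H'$ from $(G,W',u',\xi')$ as in Step 1. The vector $\xi'$ is standard Gaussian and independent of $O$. Given $(B,W',e)$, the entries of $u'$ are independent with law $\Theta$. Finally, $(G,W')$ has the law of $(G,W)$. Hence $H'\sim\gamma$.

**Step 4: Measure the loss of information.** Since $I(T;O,\xi)=I(T;H)$, Lemma 8 and the chain rule give

$$I(T;H')\le I(T;O,\xi')\le I(T;H)-t\,I(T;\xi_J\mid O,\xi_{J^c}). \tag{6}$$

Fix a value of $O$. The conditional law of $(T,\xi)$ depends only on $(B,u)$, and under it the coordinates of $\xi$ are independent. For $j\notin A$ we thus have $I(T;\xi_j\mid\xi_A)=I(T,\xi_A;\xi_j)$, which increases with $A$. Under this conditional law,

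$$I(T;\xi_J\mid\xi_{J^c})\ge\sum_{j\in J}I(T;\xi_j\mid\xi_{<j}).$$

Given $(B,u)$, each $j$ belongs to $J$ with probability at least $c$, by Lemma 7. Averaging gives

$$I(T;\xi_J\mid O,\xi_{J^c})\ge c\,I(T;\xi\mid B,u).$$

Together with (5) and (6), this proves the information bound.

**Step 5: Read off the codewords.** Call $i$ *good* if all of the following hold:

- $W_i'-W_i=b_{e_i}-x_i$;
- its residue shift is exact;
- $|Y_{ie}|\le Rs$ for all $e$;
- each of its coordinates of $\xi$ moves by at most $4tR=p/(2s)$.

By (3) and Lemmas 7 and 8, $i$ fails to be good with probability at most $Ce^{-R^2/2}$.

Let $i$ be good and $e_i=(a,a')$. Lemma 6(a) gives $Y'_{ie_i}-Y_{ie_i}=\chi-\theta_{e_i}$ with $\chi\in\{0,1\}$, and the other $Y_{ie}$ are unchanged. Therefore

$$(W_i'+Z_i')-(W_i+Z_i)=(a+\chi D_{e_i})-x_i+\varepsilon(\eta_i'-\eta_i).$$

Set $q_i=a+\chi D_{e_i}\in\mathcal A$, $f_i=\varepsilon(\eta_i'-\eta_i)$ and $g_i=0$. Then $|f_i|\le\sqrt w\,\varepsilon/s=\sqrt w\,\rho(h)$.

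If $i$ is not good, choose any $q_i$, set $f_i=0$, and let $g_i$ be the rest of the increment. The increment is a difference of two Gaussian vectors, so its fourth moment is at most $Cs^4$. Cauchy–Schwarz gives $\mathbb E|g_i|^2\le Cs^2e^{-R^2/4}$. ∎

### A.4 Proof of Theorem 4

Write $\Pi=V^\top V$, where $V$ is an $r\times n$ matrix with $VV^\top=I$. Its columns satisfy $|v_i|^2\le\tau$. Let $K$ be a power of two in $[C_1R^2/t,\,2C_1R^2/t)$, where $C_1$ is a large constant. Then $K\asymp hR^4$, so $K\tau$ is as small as we wish when the constant $c$ in the theorem is small.

**Partition.** We split $[n]$ into $K$ sets that satisfy the hypothesis of Lemma 10, by repeated halving. Suppose that a set obtained after $j$ halvings has $A=\sum v_iv_i^\top\succeq2^{-j-1}I$. Apply (F4) to the vectors $A^{-1/2}v_i$ with $\delta_j=2^{j+1}\tau$. The two resulting matrices sum to $A$, so each lies between

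$$\tfrac12(1-5\sqrt{\delta_j})A\quad\text{and}\quad\tfrac12(1+5\sqrt{\delta_j})A.$$

Since $\sum_j\sqrt{\delta_j}=O(\sqrt{K\tau})$, the accumulated products of the factors $1\pm5\sqrt{\delta_j}$ stay in $[1/2,2]$. This maintains the induction and gives the partition.

**Walk.** Let $H_0,\tilde H\sim\gamma$ be independent. Put $\delta=e^{-R^2}$ and $T=\sqrt{1-\delta^2}\,H_0+\delta\tilde H$. Then

$$T\sim\gamma,\qquad I(T;H_0)=rwR^2,\qquad \mathbb E\|T-H_0\|_F^2\le2\delta^2\sigma^2rw.$$

Apply Lemma 10 to the first $K/2$ sets in turn, ending at a state $H_*$. For large $C_1$,

$$I(T;H_*)\le e^{-ctK/2}\,rwR^2+ne^{-R^2}\le CnR^2e^{-R^2}.$$

This is the relative entropy of $(T,H_*)$ with respect to $\gamma\otimes\gamma$. By (F3), we can couple this pair with independent $\Gamma,\Gamma'\sim\gamma$ so that

$$\mathbb E\|T-\Gamma\|_F^2+\mathbb E\|H_*-\Gamma'\|_F^2\le C\sigma^2nR^2e^{-R^2}.$$

Let $\Delta_1=\sum v_i(q_i-x_i+f_i)^\top$, summed over these $K/2$ sets. Then $\Delta_1=H_*-H_0-\sum v_ig_i^\top$. Since $\|V\|\le1$ and $\sigma\le Cs$,

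$$\mathbb E\|\Delta_1-(\Gamma'-\Gamma)\|_F^2\le Cs^2e^{-R^2/4}n. \tag{7}$$

**Cancellation.** The other $K/2$ sets give a sum $\Delta_2$ that satisfies (7) with its own Gaussian difference. The two differences have the same symmetric law. We may therefore couple the two constructions so that the differences are negatives of each other. Then

$$\mathbb E\|\Pi(Q-X+F)\|_F^2=\mathbb E\|\Delta_1+\Delta_2\|_F^2\le Ch^2R^2e^{-R^2/4}n\le e^{-R^2/5}n,$$

where the last step uses $R\ge C\sqrt{\log h}$. Some outcome meets this bound, and the bound on the rows of $F$ holds for every outcome. ∎

### A.5 Proof of Theorem 3

The matrix $P$ is self-adjoint for $\langle y,y'\rangle_d=\sum_id_iy_iy_i'$. For $0<\lambda<1$, let $\mathcal V$ be the span of its eigenvectors whose eigenvalues have modulus at least $1-\lambda$. Let $\Pi$ be the Euclidean projection onto $\operatorname{diag}(d)\mathcal V$.

**Lemma 11.** *Under Assumption 2, $\max_i\Pi_{ii}\le20\kappa^2(\sqrt\lambda+1/n)$.*

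*Proof.* Write $d_*=\min_id_i$. Let $y$ lie in the positive or in the negative spectral part of $\mathcal V$, with $\|y\|_d=1$, and put $g=|y|$ entrywise. Both forms $\langle y,(I\pm P)y\rangle_d$ are at least $\sum_{\text{edges }jl}(g_j-g_l)^2$, so this sum is at most $\lambda$.

Fix $i$ with $g_i>0$, and let $U=\{j:g_j>g_i/2\}$. Then $|U|\le4/(d_*g_i^2)$. If $U$ contains every node, then $d_*g_i^2\le4/n$.

Otherwise, take a shortest path from $i$ to $U^c$, of length $\ell$. Cauchy–Schwarz gives $g_i^2/4\le\ell\lambda$. If $|U|\ge\ell d_*/6$, combining these bounds yields $d_*g_i^2\le\sqrt{96\lambda}$. That condition holds whenever $\ell\ge2$. Indeed, the path nodes at positions $0,3,6,\dots$ up to $\ell-2$ have disjoint closed neighborhoods contained in $U$.

In the remaining case, $\ell=1$ and $|U|<d_*/6$. Then $i$ has at least $5d_*/6$ neighbors outside $U$, so $d_*g_i^2\le5\lambda$.

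In all cases $d_*y_i^2\le10(\sqrt\lambda+1/n)$. Adding the two spectral parts gives $d_*y_i^2\le20(\sqrt\lambda+1/n)\|y\|_d^2$ for every $y\in\mathcal V$. The lemma follows from

$$\Pi_{ii}=\max_{y\in\mathcal V\setminus\{0\}}\frac{d_i^2y_i^2}{\sum_jd_j^2y_j^2}. \qquad ∎$$

*Proof of Theorem 3(a).* Bounded values of $h$ are covered by enlarging $C$, so assume that $h$ is large. Put $R=C_2\sqrt{\log L}$ with $C_2$ large, and $\lambda=R^2/L$. If the constant $c$ defining $h$ is small, then $\lambda<1$ and $h,\kappa\le L$. Lemma 11 gives $\tau\le40\kappa^2R/\sqrt L$, so Theorem 4 applies.

With $Y=Q-X+F$, write

$$P^\ell(Q-X)=-P^\ell F+P^\ell\Pi Y+P^\ell(I-\Pi)Y.$$

Each row of the first term has norm at most $\sqrt w\,\rho(h)$, because $P$ is stochastic. The second term has Frobenius norm at most $\sqrt{\kappa n}\,e^{-R^2/10}$, because $\|P^\ell\|\le\sqrt\kappa$. The columns of $(I-\Pi)Y$ are $d$-orthogonal to $\mathcal V$. For $\ell\ge L$, the third term therefore has norm at most

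$$\sqrt\kappa\,(1-\lambda)^L\|Y\|_F\le C\sqrt{\kappa n}\,e^{-R^2}.$$

By (2), $\rho(h)\ge cL^{-m/w}$. So for large $C_2$, the last two terms have norm at most $C\rho(h)\sqrt n$.

For the bound at every node, take $R=C_2\sqrt{\log n}$ instead. Since $L\le n^2$, the same argument applies, and the last two terms now have Frobenius norm at most $C\rho(h)$. ∎

*Proof of Theorem 3(b).* Take $r\ge3$ cliques of size $n_0=\lceil\sqrt L\rceil+2$. Delete one edge from each clique and call its endpoints *ports*. Join the second port of each clique to the first port of the next, cyclically. The resulting graph is connected and regular, with $n=rn_0$ and $d_i=n_0$.

If $y\in\mathbb R^n$ is constant on each clique, then $\langle y,(I-P)y\rangle\le4|y|^2/n_0^2$. Jensen's inequality for the spectral measure of $y$ gives

$$|P^Ly|\ge(1-4/n_0^2)^L|y|\ge c|y|. \tag{8}$$

Put $h=C_3n_0$, and project features and codewords onto the direction used in (1). Let $q\in\mathbb R^n$ be a projected quantization. The non-port nodes of a clique have identical columns in $P$, so replacing their values by their average leaves $Pq$ unchanged. Round each such average to the grid in (1), taken for $n_0-2$ summands, and call the result $\bar q$. Then $|P^L(q-\bar q)|\le\rho(h)\sqrt n$. Counting the port values as well, there are at most $(Cn_0N(h))^r$ possible vectors $\bar q$.

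Suppose that $\mathrm{Err}_L\le\rho(h)$. Since $\Omega$ contains a ball, the projected features that are constant on cliques include a cube of side $c$ in $\mathbb R^r$. Each such feature vector $x$ has some $\bar q$ with $|P^L(x-\bar q)|\le2\rho(h)\sqrt n$. By (8), the points of the cube assigned to one $\bar q$ have diameter at most $C\rho(h)\sqrt r$. They therefore lie in a ball of volume at most $(C\rho(h))^r$. Hence

$$c^r\le\big(Cn_0N(h)\rho(h)\big)^r=(C/C_3)^r,$$

where $c$ and $C$ do not depend on $C_3$. This is false for large $C_3$. So $\mathrm{Err}_L>\rho(C_3n_0)\ge\rho(C\sqrt L)$. ∎

### A.6 Impact of the Codebook: Proof of Corollary 5

The lower bound follows from Theorem 3(b) and (2). By Theorem 3(a), it remains to show that $N(h)\ge ch^{m-1}$ in cases 1 and 2, and $N(h)\ge h^{m/w-1-o(1)}$ in cases 3 and 4. When $m=w$, which includes case 1, this is the bound $N(h)\ge c$. So assume $m>w$, let $h$ be large, and let $\omega$ attain $N(h)$. Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer.

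**Algebraic ratio.** Each $2a_0\beta^j$ with $j<2^{k-1}$ is a difference of codewords, and all differences lie in $a_0\mathbb Q(\beta)$. So the rank equals the degree $m$ of $\beta$. With $\nu=2a_0\omega$, there are integers $z_j$ such that

$$|\nu\beta^j-z_j|\le1/h\qquad(0\le j<m). \tag{9}$$

Let $(\beta_j^*)$ be the basis of $\mathbb Q(\beta)$ dual to $(\beta^j)_{j<m}$ under the trace form, and put $\psi=\sum_jz_j\beta_j^*$. For an embedding $\iota:\mathbb Q(\beta)\to\mathbb C$, the sum $\sum_j\beta^j\iota(\beta_j^*)$ equals $1$ if $\iota$ is the identity and $0$ otherwise. Thus $\psi=\nu+O(1/h)$, and its other $m-1$ conjugates are $O(1/h)$.

Since $|\nu|\ge c$, we have $\psi\ne0$. A fixed integer multiple of $\psi$ is an algebraic integer, so the norm of $\psi$ has modulus at least $c$. This gives $|\nu|\ge ch^{m-1}$.

**Generic ratio.** For transcendental $\beta$, the rank is $m=2^{k-1}$ and (9) still holds. It implies $z_0\ne0$ and $\|z_0\beta^j\|_{\mathbb Z}\le C/h$.

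Sprindžuk's theorem [21], in the simultaneous form given by Khintchine's transference principle [9], states the following. For almost every $\beta$ and every $\delta>0$, there is $c_\delta>0$ such that

$$\max_{1\le j<m}\|z\beta^j\|_{\mathbb Z}\ge c_\delta|z|^{-1/(m-1)-\delta}\qquad\text{for all }z\in\mathbb Z\setminus\{0\}.$$

Hence $N(h)\ge c|z_0|\ge h^{m-1-o(1)}$.

**Generic vector codebook.** Almost every codebook has rank $m=M-1$. An invertible affine map changes $N$ by at most a constant factor. So we may take the codewords to be $0$, the standard basis vectors, and generic points $y_1,\dots,y_{m-w}$. Then $\omega$ is within $C/h$ of some $z\in\mathbb Z^w\setminus\{0\}$, and $\max_j\|\langle z,y_j\rangle\|_{\mathbb Z}\le C/h$.

For a fixed $z\ne0$ and independent uniform $y_j$ modulo $\mathbb Z^w$, the event

$$\max_j\|\langle z,y_j\rangle\|_{\mathbb Z}\le|z|^{-w/(m-w)-\delta}$$

has probability $O(|z|^{-w-\delta(m-w)})$, which is summable over $z$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. The maximum is also almost surely nonzero for every $z\ne0$. Letting $\delta\to0$ along a sequence gives $N(h)\ge h^{(m-w)/w-o(1)}$. ∎
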